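# Collusion-Proof Elicitation for Linear Regression: Secret Features and a Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to pay for unverifiable Gaussian data when some agents collude or behave maliciously. Each agent holds one data point. We require truth-telling to be exactly optimal whatever the misbehaving agents do.

Our main result concerns Bayesian linear regression with $p$ parameters, a Gaussian prior and Gaussian noise. Suppose the feature vectors are drawn independently from a known, everywhere positive density. The mechanism sees all of them, and each agent sees only her own. For $n\ge 6p^2$ agents, we construct payments under which any $p$ agents may pool their data and report arbitrarily, and truth-telling remains the unique best response of each of them.

For payments of polynomial growth, under a moment condition when features are random, we prove matching limits. Truth-telling can be a best response against the following adversaries only if ignoring one's data is also a best response to truthful peers:

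- $p$ colluding peers, in the setting above;
- two colluding peers, in any dimension, if the features are public;
- one malicious peer, in Gaussian mean estimation.

Thus, with secret features and $n\ge6p^2$, exactly $p-1$ malicious peers can be tolerated.

## 1 Introduction

A statistician who buys data that she cannot check must judge each report by the other reports. Kong, Schoenebeck, Tao and Yu [10] showed how to do this for Gaussian mean estimation and linear regression, with one data point per agent. In their mechanisms an agent should tell the truth provided that all other agents do. They close by asking what can be done when some agents are not rational, for instance because they are malicious.

With finitely many signals there is an easy partial answer. Every lie costs at least a fixed amount. If bounded scores are averaged over many peers, a few bad peers cannot overturn this margin. With real-valued signals there is no margin, because a lie can be arbitrarily small. Under a quadratic score, one peer who adds a constant to her report changes the best response of everyone scored against her.

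We ask whether exact incentives can survive in the continuous setting. The following properties are defined formally in Section 2.

**Robust:** A mechanism is $k$-robust if truth-telling is a best response whenever at most $k$ peers pool their data and misreport. The mechanism does not know who they are.

**Collusion-proof:** A mechanism is collusion-proof up to size $k+1$ if each member of a coalition of at most that size strictly prefers the truth, even after seeing the other members' data and reports. Moreover, her expected payment when truthful does not depend on their reports, so side payments cannot help.

**Non-vacuous:** A flat fee is robust for trivial reasons. A mechanism is vacuous if an agent with truthful peers loses nothing by ignoring her data.

**Our Contributions** The answer depends on the dimension, and on whether agents see one another's features.

**The parity mechanism** For regression with $p$ parameters, secret random features of known positive density, and $n\ge6p^2$ agents, this mechanism is collusion-proof up to size $p$ (Theorem 3.1). If the mechanism knows the prior, agents report only their labels. Otherwise they also declare the prior.

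**Impossibility** For admissible payments, meaning polynomial growth with a moment condition (Definition 2.2), neither the coalition size nor the secrecy can be relaxed.

| Setting | Largest $k$ with an admissible, non-vacuous, $k$-robust mechanism | Theorem |
|---|---|---|
| Mean estimation | no $k\ge1$ | 4.1 |
| Regression, public features | at most $1$ | 4.2 |
| Regression, secret features, $n\ge 6p^2$ | exactly $p-1$ | 3.1, 4.1 |

The first two rows are the settings of [10]. Those bounds hold however large the population is, and even if the mechanism knows the prior. The third row is available to an active learner, who can draw the query points herself and tell each agent only her own.

The parity mechanism settles a question of existence. Its payments are unbounded, can be negative, and come with no variance bound. A lie of size $e$ against truthful peers costs a multiple of $e^{4p-2}$. Some flatness of this kind is forced: in every admissible $(p-1)$-robust mechanism the cost is $O(|e|^p)$ (Proposition 4.3). We make no claim about equilibria in which many agents lie, and so we do not claim informed truthfulness in the sense of [10].

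**Structure of the paper** Section 1.1 discusses earlier work and Section 2 fixes the model. Section 3 constructs the mechanism, and Section 4 proves the impossibility results.

### 1.1 Related work

**Peer prediction with continuous signals** Peer prediction originates with Miller, Resnick and Zeckhauser [12] and Prelec [13]. Cummings, Ioannidis and Ligett [4] apply it to regression, and [10] gives detail-free mechanisms for the two Gaussian models. Song et al. [17] treat Gaussian reports about a source that can be manipulated, with reporters who do not collude. In these works, an agent's incentives are established against truthful peers, or only approximately when some peers deviate. Our guarantee is exact against arbitrary behavior by a coalition.

**Adversaries and collusion** The closest work is by Schoenebeck, Yu and Zhang [15]. They reduce elicitation among adversaries to robust learning. They allow a fraction of the crowd to be adversarial and obtain approximate guarantees, whose error typically vanishes as the numbers of tasks and agents grow. Jurca and Faltings [9] design collusion-resistant payments, and Zhao, Chen and Zhou [18] design Byzantine-robust ones, both for finite signal spaces. We know of no earlier single-task mechanism that is exactly and strictly truthful for Gaussian data in the presence of a malicious peer. Our solution concepts follow the fault-tolerant implementation of Eliaz [5] and the robust equilibria of Abraham, Dolev, Gonen and Halpern [1].

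**Strategic machine learning** In Cai, Daskalakis and Papadimitriou [2], agents choose their effort but do not misreport. In the group-strategyproof regression of Chen, Podimata, Procaccia and Shah [3], agents care about the fitted line. Our agents may misreport and care only about money.

**Techniques** Rahman [14] uses secret instructions to create incentives, and parity checks on shared data are familiar from secret sharing [16]. The functional in Section 3.2 is modeled on Grigoriev's pseudo-expectation for knapsack [7]. Section 3.3 truncates an expansion of the kind introduced by Hoeffding [8]. Section 4 uses the envelope argument of Milgrom and Segal [11] and standard interpolation inequalities [6].

## 2 Preliminaries

### 2.1 Priors and Information

There are $n$ agents and an unknown $\beta\sim\mathcal N(\beta_0,\sigma^2)$ in $\mathbb R^p$, where $\sigma^2$ is positive definite. The prior is common knowledge among the agents. Signals are independent given $\beta$ and the features.

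**Definition 2.1.** We consider three settings.

- *Mean estimation.* Agent $j$ sees $y_j\sim\mathcal N(\beta,\tau^2)$ in $\mathbb R^p$, where $\tau^2$ is positive definite.
- *Regression with public features.* The vectors $x_1,\dots,x_n\in\mathbb R^p$ are known to everyone. Agent $j$ sees the label $y_j\sim\mathcal N(x_j^\top\beta,\tau^2)$, where $\tau>0$.
- *Regression with secret features.* The $x_j$ are drawn independently of each other and of $\beta$, from a known, everywhere positive density on $\mathbb R^p$. Labels are as above. The mechanism sees $x=(x_1,\dots,x_n)$, and agent $j$ sees only $(x_j,y_j)$.

Agents cannot alter features.

### 2.2 Mechanisms

Agent $j$ reports a signal $z_j$ and receives $M_j(x,z)$. Agents maximize expected payment.

**Definition 2.2.** A mechanism is *admissible* if, for some $D$ and some function $\bar M$,
$$|M_i(x,z)|\le \bar M(x)(1+|z|)^D\quad\text{for all } i,\qquad \mathbb E\big[\bar M(x)(1+\|x\|)^{D+n}\big]<\infty .$$

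In the first two settings, this just means that payments grow polynomially.

Our impossibility results extend to richer report spaces. Fix the prior and restrict agents to the truthful reports of possible signals. This gives a mechanism of the above form, to which the results apply if it is admissible.

### 2.3 Mechanism Design Goals

A *joint strategy* of a set $K$ of agents is a randomized map from $(x_K,y_K)$ to reports $z_K$ under which payments are integrable. With secret features, statements about agent $i$ are required for almost every $x_i$.

**Definition 2.3.** A mechanism is *$k$-robust* if the following holds for every agent $i$, every set $K\not\ni i$ with $|K|\le k$, and every joint strategy of $K$. When the remaining agents are truthful, reporting $y_i$ maximizes agent $i$'s expected payment, for every value of $y_i$.

**Definition 2.4.** A mechanism is *vacuous* if every agent has a fixed report that is a best response to truthful peers for every value of her signal.

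If observing a signal has any positive cost, an agent in a vacuous mechanism prefers not to observe it.

**Definition 2.5.** A mechanism is *collusion-proof up to size $k+1$* if the following holds for every $S$ with $|S|\le k+1$, every $i\in S$, almost every $x_S$, and all $y_S,z_S$:
$$\mathbb E\big[M_i(x,z_S,y_{-S})\mid x_S,y_S\big]\le0,\quad\text{with equality if and only if } z_i=y_i .$$

Any flat fee may be added to these payments. By averaging over the data of the other members of $S$, such a mechanism is $k$-robust and not vacuous.

## 3 The Parity Mechanism

**Theorem 3.1.** *Consider regression with secret features and $n\ge6p^2$ agents. For every prior $(\beta_0,\sigma^2,\tau^2)$, the mechanism in Algorithm 1 is admissible and collusion-proof up to size $p$.*

**Remark 3.2.** The mechanism can be made independent of the prior by a standard device. Each agent also declares $(\beta_0,\sigma^2,\tau^2)$. Agent $i$ is scored with the prior declared by a majority of her peers, and receives a bonus if her own declaration matches it. If there is no majority she is paid $0$. A coalition of size $p$ cannot change the majority, so each member's unique best response is to be truthful in both parts. In either version the mechanism receives the raw labels, so it is an optimal estimator in the sense of [10].

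The idea is to imitate a parity check. Suppose the true labels satisfied $\sum_j s_jy_j=0$. Then $\sum_js_jz_j$ would equal $\sum_js_je_j$, where $e_j=z_j-y_j$ is agent $j$'s lie. If $s_j$ also vanished on the other members of $i$'s coalition, the check would reveal $e_i$.

Noisy labels satisfy no such check, and the coalition is unknown. However, the coalition must average over the features it cannot see, and the mechanism may put *signed* weights on those features. We choose weights under which the coalition's expected payments are those of a world in which a check holds. We take $s_j=\pi^\top x_j$ and average over $\pi$. Any $p-1$ feature vectors have a common normal $\pi$, which is where the dimension enters.

Fix the agent to be paid and call her agent $0$. Her peers are $1,\dots,m$, with $m=n-1$. Put
$$d=p-1,\qquad D=4d+2 .$$

---

**Algorithm 1** The parity mechanism (payment to agent $0$)

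1. Collect the labels. Normalize as in Section 3.1, so that $x_0=(a,0)$ and $x_j=(\xi_j,v_j)\in\mathbb R\times\mathbb R^d$.
2. In a fixed enumeration of the plans (Section 3.2), take the first that is good for $(a,v)$ (Section 3.4). If there is none, pay $0$.
3. Compute the polynomial $L(\xi,z)$ in (5) for this plan.
4. Let $f(\xi\mid x_0,v)$ be the conditional density of $\xi$. Let $\|L(\xi,\cdot)\|$ be the sum of the absolute values of the coefficients of $L$. Pay
$$M_0=-\frac{L(\xi,z)}{\mathcal C(x_0,v)\,f(\xi\mid x_0,v)},\qquad \mathcal C(x_0,v)=1+\int \|L(\xi,\cdot)\|\,(1+\|x\|)^{2D+n}\,d\xi .$$

---

### 3.1 The Check Sum

Replace $x_j$ by $\sigma x_j/\tau$ and $y_j$ by $(y_j-x_j^\top\beta_0)/\tau$, and transform reports in the same way as labels. We may then assume $\beta\sim\mathcal N(0,I)$ and $\tau=1$. Rotate, by a matrix depending only on $x_0$, so that $x_0=(a,0)$ with $a>0$. Given $x_0$, the peers' features $x_j=(\xi_j,v_j)$ are still independent with positive densities.

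Until the proof of Theorem 3.1, we fix $a$ and $v=(v_1,\dots,v_m)$. We assume that $v$ is in *general position*, meaning that any $d$ of the $v_j$ are linearly independent. This holds almost surely.

For $t\in\mathbb R^d$, let $\pi=(1,t)$ and $s_j=\pi^\top x_j$. Thus $s_0=a$, and $s_j=\xi_j+t^\top v_j$ for $j\ge1$. We use $(t,\xi)$ and $(t,s)$, where $s=(s_1,\dots,s_m)$, as two coordinate systems on the same space. Define the check sum
$$Z=\sum_{j=0}^m s_jz_j,$$
and the following vectors in $\mathbb R\times\mathbb R^d$:
$$q_j(s_j)=(s_j^2,\ s_jv_j),\qquad c(t)=(1+a^2+|t|^2,\ t),\qquad \Gamma=c(t)+\sum_{j=1}^mq_j(s_j).$$

The first lemma says that the check would hold if $\Gamma$ were zero.

**Lemma 3.3.** *Let $K$ be a set of $d$ peers and $S=K\cup\{0\}$. Fix $y_S$ and $z_S$, and let all other agents be truthful. Then*
$$\mathbb E[Z^D\mid x,y_S]=\Big(ae_0+\sum_{j\in K}s_je_j\Big)^D+\sum_{1\le|\gamma|\le D}b_\gamma(t,s_K)\,\Gamma^\gamma \tag{1}$$
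*for smooth functions $b_\gamma$, where $\gamma$ ranges over multi-indices in $\mathbb N^p$.*

*Proof.* Let $\Delta=\pi+\sum_{j\ge0}s_jx_j$. The first coordinate of $\Gamma$ is $\pi^\top\Delta$, and its other coordinates agree with those of $\Delta$. So $\Delta$ is a linear function of $\Gamma$, with coefficients polynomial in $t$.

Write $Z=\sum_{j\in S}s_je_j+\zeta$, where $\zeta=\sum_{j\ge0}s_jy_j$. Given $x$, the labels are centered Gaussian, and
$$\operatorname{Cov}(y_j,\zeta)=s_j+x_j^\top\sum_ls_lx_l=x_j^\top\Delta,\qquad \operatorname{Var}\zeta=(\Delta-\pi)^\top\Delta .$$
Let $X_S$ have rows $x_j^\top$ for $j\in S$, and let $\Sigma_S=I+X_SX_S^\top$. Given $y_S$, the variable $\zeta$ is Gaussian with
$$\text{mean }\ \Delta^\top X_S^\top\Sigma_S^{-1}y_S,\qquad\text{variance }\ (\Delta-\pi)^\top\Delta-\Delta^\top X_S^\top\Sigma_S^{-1}X_S\Delta .$$
These have degrees at most $1$ and $2$ in $\Delta$, and both vanish at $\Delta=0$. Their coefficients are smooth in $(t,s_K)$. The formula for Gaussian moments gives (1). ∎

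### 3.2 Making the Check Hold

The first coordinate of $\Gamma$ is always positive. We now construct a signed functional that nevertheless treats $\Gamma$ as zero.

A *plan* consists of $6d+2$ disjoint *teams* of $p$ peers each, together with an integer $R\ge1$. Let $H$ be the union of the teams.

For a team $T$, the map $s_T\mapsto\sum_{j\in T}s_jv_j$ from $\mathbb R^T$ to $\mathbb R^d$ is onto, with a one-dimensional kernel. Let $u_T$ be a unit vector in the kernel, and let $B_T$ be the pseudo-inverse of the map. For $C=(C_0,C')\in\mathbb R\times\mathbb R^d$, define a differential operator in the variables $s_T$:
$$\mathcal D_T(C)=\tfrac12C_0\,\partial_{u_T}^2+\partial_{B_TC'} .$$

Let $Q_T=\sum_{j\in T}q_j$. Then $Q_T(\theta u_T)=(\theta^2,0)$, and the derivative of $Q_T$ at $0$ along $B_TC'$ is $(0,C')$. Hence, for smooth $g$,
$$\mathcal D_T(C)[Q_Tg]=Cg\quad\text{at }s_T=0. \tag{2}$$

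For $J\subseteq H$ with $|J|\le d$, let $\mathcal T_J$ be the set of teams disjoint from $J$. Its size $N$ is at least $5d+2=D+d$. Define
$$A^J_C[g]=\sum_{\mathcal U\subseteq\mathcal T_J}\frac{(N-|\mathcal U|)!}{N!}\Big(\prod_{T\in\mathcal U}\mathcal D_T(C)\Big)g\ \Big|_{s_j=0\text{ for all }j\notin J}.$$
This is a function of $s_J$ and $C$. Substitute $C=-c(t)-\sum_{j\in J}q_j(s_j)$, and let $\Lambda^J_t[g]$ be the Taylor coefficient of $\prod_{j\in J}s_j^4$ in the result.

Finally, with $\rho=(1+|t|^2)^{1/2}$ and $\varphi(l)=1-8^{-l}$, put
$$\Lambda_t=\sum_{J\subseteq H,\ |J|\le d}R^{-\varphi(|J|)}\,(R\rho)^{4|J|}\,\Lambda_t^J .$$

The functional $\Lambda^J_t$ differentiates at most four times in each variable of $J$, at most twice in each other variable of $H$, and never outside $H$. Therefore
$$\Lambda_t[g]=\sum_{\alpha\in\{0,\dots,4\}^m}\lambda_\alpha(t)\,\frac{\partial^\alpha g(0)}{\alpha!},\qquad\lambda_\alpha(t)=\Lambda_t[s^\alpha].$$
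Each $\lambda_\alpha$ is a polynomial, of degree bounded in terms of $d$ and $n$.

**Lemma 3.4.** *If $|K|=d$, $g$ is smooth and $1\le|\gamma|\le D$, then $\Lambda_t[\Gamma^\gamma g(s_K)]=0$.*

*Proof.* Fix $J$ and $s_J$, take $C$ as in the substitution above, and set to zero the variables outside $J$ and outside the teams of $\mathcal T_J$. Then $\Gamma=\sum_{T\in\mathcal T_J}Q_T-C$.

Let $G$ be smooth. In $A^J_C[Q_TG]$, only sets $\mathcal U\ni T$ contribute. By (2), each of them contributes $C$ times the derivative of $G$ indexed by $\mathcal U'=\mathcal U\setminus\{T\}$. After summing over $T$, each proper subset $\mathcal U'$ of $\mathcal T_J$ receives the weight
$$(N-|\mathcal U'|)\cdot\frac{(N-|\mathcal U'|-1)!}{N!}.$$
This is its weight in $A^J_C[G]$. Only the full set fails to cancel, so
$$A^J_C[\Gamma G]=-\frac{C}{N!}\Big(\prod_{T\in\mathcal T_J}\mathcal D_T(C)\Big)G\ \Big|_{s_j=0\text{ for all }j\notin J}. \tag{3}$$

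Write $\Gamma^\gamma g$ as one coordinate of $\Gamma$ times a function $G$. Then $G$ is a sum of terms, each involving at most $(D-1)+d<N$ teams. The operator $\mathcal D_T(C)$ annihilates a term that does not involve $T$. So (3) is zero for every $s_J$, and $\Lambda^J_t[\Gamma^\gamma g]=0$. ∎

### 3.3 From the Functional to a Payment

The functional $\Lambda_t$ evaluates derivatives at $s=0$, whereas the mechanism sees a single $\xi$. By varying $t$, the mechanism can set any $d$ of the $s_j$ to zero and differentiate in them. We show that this is enough.

Let $I$ be a set of at most $d$ peers, and let $V_I$ have rows $v_j^\top$ for $j\in I$. Let $(v^I_j)_{j\in I}$ be the dual basis of $(v_j)_{j\in I}$ within their span. For $\alpha\in\mathbb N^I$, define
$$\mathcal I_{I,\alpha}[\Phi](\xi)=\frac1{\sqrt{\det V_IV_I^\top}}\int_{\{t:\ s_I=0\}}\frac1{\alpha!}\prod_{j\in I}(v^I_j\cdot\nabla_t)^{\alpha_j}\,\Phi(t,\xi)\ d\mathrm{vol}(t).$$
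The derivatives are taken at fixed $\xi$. If $|I|=d$, the integral is evaluation at a single point.

If $\Phi$ is smooth and its support meets the subspace $\{s_I=0\}$ in a compact set, then
$$\int\mathcal I_{I,\alpha}[\Phi]\,d\xi=\iint\frac{\partial^\alpha_{s_I}\Phi}{\alpha!}\Big|_{s_I=0}\,ds_{-I}\,dt . \tag{4}$$
Indeed, by the coarea formula, the left side integrates over that subspace with measure $ds_{-I}\,dt$. In the coordinates $(t,s)$, the field $v^I_j\cdot\nabla_t$ becomes $\partial_{s_j}$ plus a constant field tangent to the subspace. Tangential derivatives integrate to zero.

For $r=0,\dots,4$, fix a smooth function $h_r$ supported in $[-1,1]$ with $\int h_r(s)s^i\,ds=\mathbf 1[i=r]$ for $0\le i\le2D$. Let $w(t)=\rho^{-W}$, and define
$$L(\xi,z)=\sum_{\alpha}\ \sum_{|I|\le d}\ \sum_{I'\subseteq I}(-1)^{|I\setminus I'|}\ \mathcal I_{I',\alpha_{I'}}\Big[w\,\lambda_\alpha\,Z^D\prod_{j\notin I'}h_{\alpha_j}(s_j)\Big]. \tag{5}$$
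This is a polynomial in $z$ of degree at most $D$, with coefficients continuous in $\xi$.

Wherever an integrand in (5) is nonzero, $|s_j|\le1$ for all $j\ge1$. This has two consequences.

- We have $\|x\|=O(\rho)$ there. The integrands are thus $O(\rho^{W_0-W})$, with $W_0$ depending only on $d$ and $n$. We fix $W=W(d,n)$ so large that the integral in Algorithm 1 converges.
- If $|K|=d$ and $\xi_K$ ranges over a bounded set, then so do $t$ and $\xi$ there.

**Lemma 3.5.** *In the setting of Lemma 3.3, $\int\mathbb E[L\mid x,y_S]\,d\xi_{-K}$ equals*
$$F_K=\frac1{|\det V_K|}\ \sum_{\kappa\le\alpha\in\{0,\dots,4\}^K}\frac{\partial^{\alpha-\kappa}(w\lambda_\alpha)(t)}{(\alpha-\kappa)!}\cdot\frac{D!}{\kappa!\,(D-|\kappa|)!}\,(ae_0)^{D-|\kappa|}\,e_K^\kappa , \tag{6}$$
*where $t=-V_K^{-1}\xi_K$ and $\partial_j=v_j^K\cdot\nabla_t$. In particular, $F_K=0$ whenever $e_0=0$.*

*Proof.* Let $\psi(\xi_K)$ be smooth with compact support, and put $G=\psi\cdot\mathbb E[Z^D\mid x,y_S]$. The law of the labels depends on $\xi$ but not on $t$. Hence both $\psi$ and the conditional expectation pass inside the operators in (5).

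Let $\delta_r$ be the functional $g\mapsto g^{(r)}(0)/r!$, and let $h_r$ act by integration. By (4),
$$\int\psi\,\mathbb E[L\mid x,y_S]\,d\xi=\int w\sum_\alpha\lambda_\alpha\sum_{|I|\le d}\Big(\bigotimes_{j\in I}(\delta_{\alpha_j}-h_{\alpha_j})\otimes\bigotimes_{j\notin I}h_{\alpha_j}\Big)[G]\ dt ,$$
where the functionals act on $s$ at fixed $t$.

By (1), $G$ is a polynomial of degree at most $2D$ in each $s_j$ with $j\notin K$. In these variables $h_r$ and $\delta_r$ agree. So the terms with $I\not\subseteq K$ vanish, and the terms with $I\subseteq K$ sum to $(\bigotimes_j\delta_{\alpha_j})[G]$. The right side is therefore $\int w\,\Lambda_t[G]\,dt$. By Lemmas 3.3 and 3.4, this equals
$$\int w\,\Lambda_t\Big[\psi\cdot\Big(ae_0+\sum_{j\in K}s_je_j\Big)^D\Big]dt .$$

Only multi-indices $\alpha$ supported on $K$ contribute here. Apply (4) in reverse, with $I=K$, in the variables $(t,\xi_K)$. The last integral becomes
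$$\int\psi\sum_\alpha\mathcal I_{K,\alpha}\Big[w\lambda_\alpha\Big(ae_0+\sum_{j\in K}s_je_j\Big)^D\Big]d\xi_K .$$
Since $\partial_js_l=\mathbf 1[j=l]$ for $j,l\in K$, Leibniz's rule turns this into $\int\psi F_K\,d\xi_K$. Both sides of the claimed identity are continuous in $\xi_K$, and $\psi$ is arbitrary, so they are equal.

Finally, $|\kappa|\le4d=D-2$, so every term of (6) is divisible by $e_0^2$. ∎

### 3.4 Positivity

Formula (6) depends on the labels and reports only through the lies. It remains to control its sign.

Call a plan *good* for $(a,v)$ if $v$ is in general position and
$$F_K\ \ge\ \frac{w(t)\,(ae_0)^D}{2\,|\det V_K|}$$
for every set $K$ of $d$ peers, every $\xi_K$ and every $e_S$. By continuity it suffices to check rational $\xi_K$ and $e_S$, so this is a measurable condition on $(a,v)$.

**Lemma 3.6.** *Fix $a>0$, the teams, and $\bar v$ in general position. Let $v_j=R\bar v_j$ for $j\in H$, and $v_j=\bar v_j$ otherwise. For all sufficiently large $R$, the plan with these teams and this $R$ is good for $(a,v)$.*

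*Proof.* The constants below do not depend on $R$, $t$ or $e$.

**Scaling:** Substitute $s=R\hat s$, and use bars for the objects built from $\bar v$ in the variables $\hat s$. For $j\in H$ and every team $T$,
$$q_j(s_j)=R^2\bar q_j(\hat s_j),\qquad\mathcal D_T(C)=\bar{\mathcal D}_T(C/R^2).$$
Hence
$$\Lambda^J_t[s^\alpha]=R^{|\alpha|-4|J|}\,P^J_\alpha\big(c(t)/R^2\big)$$
for a polynomial $P^J_\alpha$ that does not depend on $R$. It has three properties.

1. $P^J_\alpha=0$ unless $\alpha$ is supported on $H$ and $\alpha_j\le2$ for all $j\notin J$.
2. $P^J_\alpha=1$ if $\alpha=4\cdot\mathbf 1_J$.
3. Give the first coordinate of $c$ weight $2$ and the others weight $1$. Then $P^J_\alpha$ is homogeneous of weighted degree $|\alpha|-4|J|$, and is zero if this number is negative.

The first two are immediate from the definition. For the third, note that $\bar{\mathcal D}_T(C)$ is unchanged by the scaling $(\hat s,C_0,C')\mapsto(\theta\hat s,\theta^2C_0,\theta C')$, and that $\bar q_j$ scales like $C$.

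It follows that $P^J_\alpha(c(t)/R^2)$ is a polynomial in $t$ of degree at most $|\alpha|-4|J|$. Its coefficients are $O(1)$, and they are $O(R^{-2})$ unless $|\alpha|=4|J|$.

Fix $K$. By Lemma 3.5 we may assume $e_0\ne0$. Put
$$E_j=\frac{R\rho\,e_j}{ae_0},\qquad E_J=\prod_{j\in J}E_j .$$
For $j\in K\cap H$ we have $|v_j^K|=O(1/R)$. Each derivative of a power of $\rho$ times a polynomial lowers its order of growth by one. So each $\partial_j$ in (6) gains a factor $O(1/(R\rho))$.

Now expand $\lambda_\alpha$ in (6) as a sum over $J$, and divide (6) by $w(t)(ae_0)^D/|\det V_K|$. The term indexed by $(J,\alpha,\kappa)$ is
$$O\big(R^{-\varphi(|J|)}\big)\,E^\kappa,$$
with an extra factor $R^{-2}$ unless $|\alpha|=4|J|$. In every nonzero term, $\kappa\le\alpha$ and both are supported on $K\cap H$.

**Main terms:** By property 2, the terms with $\kappa=\alpha=4\cdot\mathbf 1_J$ sum to at least
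$$\mathcal S=\sum_{J\subseteq K\cap H}R^{-\varphi(|J|)}E_J^4\ \ge\ 1 .$$

**Other terms:** Let $J_i=\{j:\kappa_j\ge i\}$ for $i=1,\dots,4$. Since $E_{J_i}^4\le R^{\varphi(|J_i|)}\mathcal S$,
$$|E^\kappa|=\prod_{i=1}^4|E_{J_i}|\le\mathcal S\cdot R^{\frac14\sum_i\varphi(|J_i|)} .$$
As $\varphi<1$, a term with $|\alpha|\neq4|J|$ is $O(R^{-1})\,\mathcal S$.

Suppose instead that $|\alpha|=4|J|$ and the term is not a main term. Property 1 gives $J_4\subseteq J$. Equality would force $\kappa=\alpha=4\cdot\mathbf 1_J$. So $l=|J|\ge1$ and $|J_4|\le l-1$. The term is then $O(\mathcal S)$ times
$$R^{-\varphi(l)+(3+\varphi(l-1))/4}=R^{-8^{-l}} .$$

The number of terms does not depend on $R$. The normalized sum is therefore at least $(1-O(R^{-8^{-d}}))\,\mathcal S$, which exceeds $1/2$ for large $R$. There are finitely many sets $K$, so one threshold for $R$ serves them all. ∎

*Proof of Theorem 3.1.* **Admissible:** The definition of $\mathcal C$ gives
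$$\mathbb E\Big[\frac{\|L\|\,(1+\|x\|)^{2D+n}}{\mathcal C f}\Big]\le1 .$$
Undoing the normalization of the reports costs a factor $O((1+\|x\|)^D)$. This gives Definition 2.2.

**No gain from lying:** Let $S=K\cup\{0\}$ with $|K|=d$. Given $x_S$, the other features are independent of $y_S$. By Lemma 3.5, almost surely,
$$\mathbb E[M_0\mid x_S,y_S,v]=-\frac{F_K}{\mathcal C(x_0,v)\,f(\xi_K\mid x_0,v)}$$
if a good plan exists. Otherwise the payment is $0$. In both cases the value is zero if $e_0=0$. If $e_0\ne0$ and a good plan exists, it is negative. Averaging over $v_{-K}$ shows that the expected payment is at most $0$, and is $0$ for a truthful report.

**Strictness:** It remains to show that, given $x_S$ with $v_K$ linearly independent, a good plan exists with positive probability. Since $m\ge 6p^2-1\ge p(6d+2)+d$, we can choose teams disjoint from $K$.

Almost every completion $\bar v$ of $v_K$ is in general position. By Lemma 3.6, each such completion admits an integer $R$ for which the scaled configuration has a good plan. By countable additivity, a single $R$ works for a set of completions of positive Lebesgue measure. Scaling the coordinates in $H$ by $R$ leaves $v_K$ fixed and preserves positivity of measure. The density of $v_{-K}$ is positive, so the resulting set has positive probability.

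**Smaller coalitions:** If $|S|<p$, add truthful agents to $S$ and average over their data. ∎

## 4 Impossibility Results

In this section we fix an agent and her feature, and write $M$ for her payment. Her true signal is $t$ and her report is $r$. Against truthful peers, her expected payment is $U(r,t)$, and we put $V(t)=U(t,t)$.

We will use the following envelope argument [11]. Admissibility makes $U(r,\cdot)$ smooth, with derivatives bounded uniformly for $(r,t)$ in compact sets. If truth-telling is optimal, then
$$U(t',t)-U(t',t')\le V(t)-V(t')\le U(t,t)-U(t,t').$$
So $V$ is locally Lipschitz, and
$$\nabla V(t)=\nabla_2U(t,t)\quad\text{for almost every }t, \tag{7}$$
where $\nabla_2$ is the gradient in the second argument. The same holds against each of the joint strategies used below.

### 4.1 The Dimension Barrier

**Theorem 4.1.** *In mean estimation with $n\ge2$, every admissible $1$-robust mechanism is vacuous. In regression with secret features and $n>p$, every admissible $p$-robust mechanism is vacuous.*

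*Proof.* Let $q_t(\beta)$ be the agent's posterior density, which is smooth and positive. Let $A(r,\beta)$ be her expected payment given $\beta$, when her peers are truthful.

Fix a peer $j$. In mean estimation let $K=\{j\}$. In regression let $K$ be any set of $p$ peers containing $j$. In both cases $y_K$ is, almost surely, an invertible linear function of $\beta$ plus Gaussian noise.

For a smooth, compactly supported $\theta(t)$, put
$$G(\beta,x_K,z_K)=\int\nabla_t\big[\theta(t)q_t(\beta)\big]\ \mathbb E\big[M(t,z_K,y_{-K})\mid\beta,x_K\big]\,dt .$$
Here $y_{-K}$ denotes the signals of the remaining peers. Let $g$ be a bounded deterministic joint strategy of $K$. Apply (7) against $g$ and use $\int\nabla(\theta V)=0$. This gives
$$\int\mathbb E\big[G(\beta,x_K,g(x_K,y_K))\mid\beta\big]\,d\beta=0 .$$

Let $g$ report a constant $z_K$ on an arbitrary event and $0$ elsewhere, and subtract the identity for $g\equiv0$. For almost every $(x_K,y_K)$, we obtain
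$$\int \ell(y_K\mid x_K,\beta)\,\big[G(\beta,x_K,z_K)-G(\beta,x_K,0)\big]\,d\beta=0 ,$$
where $\ell$ is the Gaussian likelihood. After an invertible change of variables, this is the convolution of an integrable function with a Gaussian. Such a convolution vanishes only if the function does. By Fubini's theorem,
$$G(\beta,x_K,z_K)=G(\beta,x_K,0)\quad\text{for almost every }(\beta,x_K,z_K).$$

The score $\chi_j=\nabla_\beta\log\ell(y_j\mid x_j,\beta)$ has mean zero given $(\beta,x_K)$. Therefore $\mathbb E[G(\beta,x_K,y_K)\chi_j^\top\mid\beta]=0$ for almost every $\beta$. Sum over all peers $j$, using $\nabla_\beta A=\sum_j\mathbb E[M\chi_j\mid\beta]$:
$$\int\nabla_t\big[\theta(t)q_t(\beta)\big]\,\nabla_\beta A(t,\beta)^\top dt=0 .$$
By continuity, this holds for every $\beta$.

For fixed $\beta$, the product $\theta(t)q_t(\beta)$ ranges over all test functions. So $\nabla_\beta A(\cdot,\beta)$ is constant almost everywhere. Taking a countable dense set of $\beta$ and using continuity, we find a set $\mathcal R$ of full measure on which
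$$A(r,\beta)=A_1(r)+A_2(\beta).$$
Optimality of truth-telling forces $A_1$ to be constant on $\mathcal R$. Hence $U(r,t)=V(t)$ for all $r,t\in\mathcal R$. By continuity, this holds for all $r\in\mathcal R$ and every $t$. ∎

### 4.2 Public Features

**Theorem 4.2.** *Suppose the agents' signals are real numbers with a publicly known, nondegenerate joint Gaussian law. Then every admissible $2$-robust mechanism is vacuous. This applies to regression with any public features, for every $p$ and $n$.*

The adversary in the proof is weak. One peer adds a little noise to her report, and decides whether to do so by looking at the noise and at one signal. We show that the cost of a lie of size $\delta$ vanishes faster than every power of $\delta$. Analyticity then makes it zero.

*Proof.* Given $t$, the peers' signals are $Y\sim\mathcal N(\mu+tb,\Sigma)$, with $\Sigma$ positive definite. Write $\mathbb E_t$ for this expectation. Fix a compact interval and $\theta\in(0,1)$. All signals and reports of our agent lie in this interval. Constants may depend on the interval and on $\theta$.

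Let $\xi$ be uniform on $[-1,1]$ and independent of $Y$, and let $\mathbf 1_j$ be the $j$-th unit vector. For a function $g$ of the peers' reports, put
$$G_jg=g(Y+\xi\mathbf 1_j)-g(Y),\qquad\|g\|_t=\max_{j,l}\ \mathbb E_t\big|\mathbb E_t[G_jg\mid\xi,Y_l]\big| .$$
Let $\Delta_{t,r}=M(t,\cdot)-M(r,\cdot)$, and define
$$\mathcal L=\sup_{|t-r|\le\delta}\mathbb E_t\Delta_{t,r},\qquad\Phi=\sup_{|t-r|\le\delta}\|\Delta_{t,r}\|_t .$$
Both are bounded by a constant.

Fix $t,r$ with $|t-r|\le\delta$, and write $\Delta=\Delta_{t,r}$. For $s$ between $r$ and $t$ we have $\Delta=\Delta_{s,r}-\Delta_{s,t}$, so $\|\Delta\|_s\le2\Phi$.

**Two derivative bounds:** We claim that, for such $s$,
$$\Big|\frac d{ds}\mathbb E_s\Delta\Big|=O(\Phi^{1-\theta}),\qquad\Big|\frac d{ds}\mathbb E_sG_j\Delta\Big|=O(\Phi^{1-\theta}). \tag{8}$$

For the first bound, let $h_j(\xi)=\mathbb E_s[G_j\Delta\mid\xi]$. The derivative in question is $\sum_jb_jh_j'(0)$. Each derivative of $h_j$ is uniformly bounded on $[-1,1]$, and $\int_{-1}^1|h_j|\le4\Phi$.

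Choose a bounded $\chi$ supported in $[-1,1]$ with $\int\chi(\xi)\xi^i\,d\xi=\mathbf 1[i=1]$ for $0\le i\le N$. For $0<\varepsilon\le1$, Taylor's theorem gives
$$h_j'(0)=\varepsilon^{-2}\int\chi(\xi/\varepsilon)h_j(\xi)\,d\xi+O(\varepsilon^N)=O(\varepsilon^{-2}\Phi+\varepsilon^N).$$
Optimizing over $\varepsilon$ gives $O(\Phi^{N/(N+2)})$, which suffices for large $N$.

For the second bound, the derivative is $\mathbb E_s[G_j\Delta\cdot b^\top\Sigma^{-1}\tilde Y]$, where $\tilde Y=Y-\mathbb E_sY$. This is a fixed linear combination of the terms $\mathbb E_s[\phi_{jl}\tilde Y_l]$, where $\phi_{jl}=\mathbb E_s[G_j\Delta\mid\xi,Y_l]$. (With secret features, this step would fail.) By Hölder's inequality,
$$\mathbb E_s|\phi_{jl}\tilde Y_l|\le\big(\mathbb E_s|\phi_{jl}|\big)^{1-\theta}\big(\mathbb E_s|\phi_{jl}||\tilde Y_l|^{1/\theta}\big)^\theta=O(\Phi^{1-\theta}).$$

**The cost of lying is flat:** Against truthful peers, $\mathbb E_r\Delta\le0$. So $\mathbb E_t\Delta\le\mathbb E_t\Delta-\mathbb E_r\Delta$, and (8) gives
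$$\mathcal L=O(\delta\,\Phi^{1-\theta}).$$

Let $\phi=\mathbb E_t[G_j\Delta\mid\xi,Y_l]$. The set $\{j,l\}$ has a joint strategy that adds $\xi$ to $j$'s report exactly when $\phi<0$. Robustness for the signal $t$ gives $\mathbb E_t\phi^-\le\mathbb E_t\Delta\le\mathcal L$. Therefore
$$\mathbb E_t|\phi|\le\mathbb E_tG_j\Delta+2\mathcal L .$$
Exchanging the roles of $t$ and $r$ gives $0\le-\mathbb E_rG_j\Delta+2\mathcal L$.

Add these two inequalities and apply (8). We get $\mathbb E_t|\phi|=O(\delta\Phi^{1-\theta})$, and taking suprema gives $\Phi=O(\delta\Phi^{1-\theta})$. Thus $\Phi$ and $\mathcal L$ are $O(\delta^{1/\theta})$. Since $\theta$ is arbitrary,
$$0\le V(t)-U(r,t)=O(|t-r|^N)\quad\text{for every }N. \tag{9}$$

**Analyticity:** Let $|r-r'|=\delta$. By (9), the function $g=U(r,\cdot)-U(r',\cdot)$ is $O(\delta^N)$ between $r$ and $r'$. On an interval of length $\delta$, the standard interpolation inequality [6] states that
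$$\sup|g^{(i)}|\le C_i\big(\delta^{-i}\sup|g|+\delta^2\sup|g^{(i+2)}|\big).$$
So $g^{(i)}=O(\delta^2)$ there, for every $i$.

Put $V_i(r)=\partial_2^iU(r,r)$. Then
$$V_i(r')-V_i(r)=\partial_2^iU(r,r')-\partial_2^iU(r,r)+O(\delta^2).$$
Hence $V_i'=V_{i+1}$, and $V^{(i)}(r)=\partial_2^iU(r,r)$ for all $i$ and $r$.

Each $U(r,\cdot)$ extends to an entire function, bounded on the unit disc around $r$, locally uniformly in $r$. Cauchy's estimates give $|V^{(i)}|\le C\,i!$ locally, so $V$ is real analytic. It has the same Taylor series at $r$ as $U(r,\cdot)$. Therefore $U(r,\cdot)=V$ for every $r$. ∎

### 4.3 Robust Incentives Are Flat

**Proposition 4.3.** *In regression with public or secret features, let a mechanism be admissible and $k$-robust, with $k<n$. Then $V(t)-U(r,t)=O(|t-r|^{k+1})$ on compact sets.*

*Proof.* Let $b$ be the slope of the posterior mean of $\beta$ as a function of $t$. Let $g(r;u)$ be the expected payment for the report $r$ when the true signal is $0$ and each peer $j$ adds $u_j\,x_j^\top b$ to her label. Then $U(r,t)=g(r;t\mathbf 1)$. By admissibility, $g$ has $k+1$ continuous derivatives in $u$, bounded locally uniformly in $(r,u)$. Write $\partial=\sum_j\partial_{u_j}$.

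Let $u$ be supported on at most $k$ peers. Applying (7) against the corresponding joint strategy gives
$$g(t;t\mathbf 1+u)-g(r;r\mathbf 1+u)=\int_r^t\partial g(s;s\mathbf 1+u)\,ds .$$
For $i\le k$, each monomial of $\partial^i$ involves at most $k$ peers. We may therefore apply each monomial to this identity at $u=0$, and sum. With $V_i(r)=\partial_2^iU(r,r)$, we obtain
$$V_i(t)-V_i(r)=\int_r^tV_{i+1}(s)\,ds\qquad(0\le i\le k).$$
So $V^{(k)}$ is locally Lipschitz, and $V$ and $U(r,\cdot)$ have the same derivatives at $r$ up to order $k$. Taylor's theorem completes the proof. ∎

## 5 Future Work

The coalition size in Theorem 3.1 is optimal, but we have not optimized the number of agents, and $O(p)$ may suffice. With public features, Theorem 4.2 leaves open which designs tolerate a single malicious peer, or several who do not share signals. It is also open whether collusion-proofness can be combined with bounded payments, or with informed truthfulness. Finally, one could ask whether secret queries protect nonlinear models, with the number of parameters again setting the threshold.
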